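# A SHORT PROOF OF THE LIMIT THEOREMS FOR TRACE CORRELATION VIA ANALYSIS OF VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Trace correlation measures how strongly a random matrix depends on a univariate conditioning variable. Zhao and Zhu (2026) gave limit theorems for its estimate under independence, dependence and complete dependence, with the conditioning variable either categorical or continuous. We derive all of them from one exact analysis-of-variance identity in a Hilbert space. The rest of the proof consists of a moment count, a variation bound and two classical central limit theorems. We make explicit the requirements implicit in the original statements: the random matrix is nondegenerate, every class or slice has at least two observations, and the variances used for standardization do not degenerate. Under dependence, the original bound on the largest class probability is unnecessary. For a continuous conditioning variable we retain the smoothness condition on conditional mean distances and a bound on slice sizes, and we remove the smoothness condition on conditional covariances.

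**Key words and phrases:** analysis of variance, complete dependence, independence test, slicing, trace correlation.

## 1. Introduction

A measure of dependence can be used for inference only when the distribution of its estimate is understood. For estimates that compare observations within groups, this distribution changes with the number of groups and with the strength of dependence. An elementary example shows why the different cases can still be handled together. Suppose two real responses have a common mean and errors $e_1$ and $e_2$. Their sample variance is
$$(e_1^2+e_2^2)/2-e_1e_2 .$$
Pooling many such pairs gives an average of squared errors, minus one centered term per group. We shall see that the estimate of trace correlation has the same structure. Its squared errors determine the limit under dependence. They cancel under independence, and the centered terms then determine the limit.

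Trace correlation was introduced by Zhao and Zhu (2026). Like the measures of Dette et al. (2013) and Chatterjee (2021), it is zero under independence and one under complete dependence. The main results on its estimate are Theorems 1 and 2 of Zhao and Zhu (2026), which we number as in their preprint.

Several related results are known. For a fixed number of classes, Rizzo and Székely (2010) and Dang et al. (2021) treated distance-based statistics as an analysis of variance. The latter obtained limits by projecting a V-statistic for each pair of classes; see also Henze and Jiménez-Gamero (2026). Cui and Zhong (2018) obtained a normal null limit for a rank statistic with a slowly diverging number of classes. The slicing estimates closest to the present one are those of Zhang et al. (2022) and Zhang and Zhu (2023).

The ingredients of our proof have earlier sources. Writing a distance as a squared Hilbert norm is standard (Sejdinovic et al., 2013), and the half-space representation below underlies the definition of trace correlation (Li and Zhang, 2020; Zhao and Zhu, 2026). Reduction to independent within-group terms is familiar from analysis of variance with many groups (Boos and Brownie, 1995; Akritas and Papadatos, 2004). Splitting a sliced variance into signal, noise and cross terms, and bounding the signal by total variation, goes back to Hsing and Carroll (1992) and Zhu and Ng (1995). Our leading term is the Hilbert space version of the influence function of the nonparametric $R^2$ (Doksum and Samarov, 1995; Dette and Han, 2026, Section 2.4).

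Our contribution is to combine these ideas in one identity, (2.6), from which every part of both theorems follows. The leading term of the identity is exactly a sum of independent and identically distributed variables. No variance therefore has to be approximated along slices, which is why Condition (A2) of Zhao and Zhu (2026) disappears. We need no martingale argument and no limit theorem for U-statistics. We have not seen the online supplement containing the original proofs, so we offer no step-by-step comparison with it, and individual steps may overlap.

The remainder is arranged as follows. Section 2 derives the identity and states the theorems. Section 3 shows by example that a condition on the asymptotic variance is needed, and Section 4 contains a short discussion. The remaining proofs are in the Supplementary Material, which is included below.

## 2. The Trace Correlation as a Ratio of Variances

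### 2.1 The rationale

Let $\mathbf X\in\mathbb R^{p\times q}$ be random, let $Y$ be univariate, and write $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^{\mathrm T}\mathbf B)$. The angle between $(\mathbf X_1,1)$ and $(\mathbf X_2,1)$ in $\mathbb R^{pq+1}$ is
$$d(\mathbf X_1,\mathbf X_2)=\arccos\big\{(1+\langle\mathbf X_1,\mathbf X_2\rangle)(1+\|\mathbf X_1\|^2)^{-1/2}(1+\|\mathbf X_2\|^2)^{-1/2}\big\}.$$
Fix a regular conditional distribution of $\mathbf X$ given $Y$. For independent copies $(\mathbf X_1,Y_1)$ and $(\mathbf X_2,Y_2)$ of $(\mathbf X,Y)$, put
$$m(y,y')=E\{d(\mathbf X_1,\mathbf X_2)\mid Y_1=y,Y_2=y'\},\qquad \widetilde d(y)=m(y,y).$$
The trace correlation is
$$\mathrm T=\mathrm T(\mathbf X\mid Y)=1-T_2/T_1,\qquad T_1=E\{d(\mathbf X_1,\mathbf X_2)\},\qquad T_2=E\{\widetilde d(Y)\}.$$
We take $\mathbf X$ to be nondegenerate, so that $T_1>0$. Complete dependence means that $\mathbf X$ is almost surely a measurable function of $Y$.

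Let $\mathcal H$ be the separable space $L^2$ of the standard normal law of $(\mathbf B,x)\in\mathbb R^{p\times q}\times\mathbb R$. Let $\phi(\mathbf X)\in\mathcal H$ be the function $(\mathbf B,x)\mapsto(2\pi)^{1/2}I(\langle\mathbf B,\mathbf X\rangle\le x)$. The functions $\phi(\mathbf X_1)$ and $\phi(\mathbf X_2)$ differ where the hyperplane orthogonal to $(\mathbf B,-x)$ separates $(\mathbf X_1,1)$ from $(\mathbf X_2,1)$. By rotation invariance in a plane containing these two vectors, this event has probability $d(\mathbf X_1,\mathbf X_2)/\pi$. Hence
$$d(\mathbf X_1,\mathbf X_2)=\|\phi(\mathbf X_1)-\phi(\mathbf X_2)\|^2/2. \tag{2.1}$$
From here on, norms and inner products are those of $\mathcal H$. Define
$$Z=\phi(\mathbf X)-E\phi(\mathbf X),\qquad \mu(y)=E(Z\mid Y=y),\qquad e=Z-\mu(Y).$$
Each of $Z$ and $e$ is a difference of two functions with values in $[0,(2\pi)^{1/2}]$, so its squared norm is at most $2\pi$. Expanding (2.1) gives $T_1=E\|Z\|^2$, $\widetilde d(y)=E(\|e\|^2\mid Y=y)$ and
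$$2m(y,y')=\|\mu(y)-\mu(y')\|^2+m(y,y)+m(y',y'). \tag{2.2}$$
Finally, set
$$\rho=1-\mathrm T,\qquad \psi=\rho\|Z\|^2-\|e\|^2 .$$
The following proposition collects what these formulas imply.

**Proposition 1.** *We have $T_1=E\|Z\|^2$, $T_2=E\|e\|^2$, $0\le\rho\le1$, $E\psi=0$ and $|\psi|\le2\pi$. Under independence, $e=Z$ and $\rho=1$. Under complete dependence, $e=0$ and $\rho=0$. In both cases $\psi=0$ almost surely.*

### 2.2 The estimation

Let $\{(\mathbf X_i,Y_i),\,i=1,\ldots,n\}$ be a random sample, and write $\mathcal Y=(Y_1,\ldots,Y_n)$. Split $A_0=\{1,\ldots,n\}$ into groups $A_1,\ldots,A_H$ of sizes $n_1,\ldots,n_H$. For categorical or discrete $Y$, the groups are the classes. For continuous $Y$, they are slices of consecutive order statistics, with cut points that may depend on $\mathcal Y$.

The estimate of Zhao and Zhu (2026) is $\widehat{\mathrm T}=1-\widehat T_2/\widehat T_1$. Here $\widehat T_1$ averages $d(\mathbf X_i,\mathbf X_j)$ over all pairs $i<j$. The statistic $\widehat T_2$ averages it over the pairs within each $A_h$, and combines the results with weights $n_h/n$. This requires the event $\mathcal E_n=\{\min_h n_h\ge2\}$, on which we work.

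For vectors $a_i\in\mathcal H$ indexed by a set $A$ of size $k\ge2$, with mean $\bar a$, define
$$s_A^2(a)=\frac{\sum_{i<j}\|a_i-a_j\|^2}{k(k-1)}=\frac{\sum_i\|a_i-\bar a\|^2}{k-1},\qquad Q_A(a)=\frac{\sum_{i\ne j}\langle a_i,a_j\rangle}{k-1}.$$
Expanding the squares gives
$$k\,s_A^2(a)=\sum_{i\in A}\|a_i\|^2-Q_A(a). \tag{2.3}$$
By (2.1), $\widehat T_1=s^2_{A_0}(Z)$ and $n\widehat T_2=\sum_h n_hs^2_{A_h}(Z)$. Put $Q_0=Q_{A_0}(Z)$, and $Q_h=Q_{A_h}(e)$ for $1\le h\le H$. Then
$$n\widehat T_1=\sum_{i=1}^n\|Z_i\|^2-Q_0. \tag{2.4}$$
Write $\mu_i=\mu(Y_i)$, let $\bar\mu_h$ be the mean of the $\mu_i$ over $A_h$, and put $w_h=n_h/(n_h-1)\in(1,2]$. Substituting $Z_i=\mu_i+e_i$ in each sample variance, and applying (2.3) to the $e_i$, gives
$$n\widehat T_2=\sum_{i=1}^n\|e_i\|^2-\sum_{h=1}^HQ_h+D+L, \tag{2.5}$$
where
$$D=\sum_{h=1}^H w_h\sum_{i\in A_h}\|\mu_i-\bar\mu_h\|^2,\qquad L=2\sum_{h=1}^H w_h\sum_{i\in A_h}\langle\mu_i-\bar\mu_h,e_i\rangle .$$
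Since $\widehat T_1(\widehat{\mathrm T}-\mathrm T)=\rho\widehat T_1-\widehat T_2$, subtraction yields our identity.

**Proposition 2.** *Whenever $\widehat{\mathrm T}$ is defined,*
$$n\widehat T_1(\widehat{\mathrm T}-\mathrm T)=\sum_{i=1}^n\psi_i+\Big(\sum_{h=1}^HQ_h-\rho Q_0\Big)-D-L. \tag{2.6}$$
*If the groups are the classes of $Y$, or if $\mathbf X$ and $Y$ are independent, then $D=L=0$.*

The last assertion holds because $\mu_i$ is then constant within each group.

### 2.3 The asymptotic behaviors

We first recall the constants in the original theorems. Let $d_1(\mathbf X_1)=E\{d(\mathbf X_1,\mathbf X_2)\mid\mathbf X_1\}$, and put
$$\sigma^2=\mathrm{var}\{d(\mathbf X_1,\mathbf X_2)-d_1(\mathbf X_1)-d_1(\mathbf X_2)\},\qquad c_n^{-1}=\sum_{h=1}^H\frac{n_h}{n(n_h-1)}.$$
For independent draws $\mathbf X,\mathbf X',\mathbf X''$ from the conditional law at $y$, let
$$V_1(y)=\mathrm{cov}\{d(\mathbf X,\mathbf X'),d_1(\mathbf X)\},\qquad V_2(y)=\mathrm{cov}\{d(\mathbf X,\mathbf X'),d(\mathbf X,\mathbf X'')\}.$$
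Define $\tau^2=\tau_1+4\tau_2$, where
$$\tau_1=\mathrm{var}\big[\widetilde d(Y)-2\rho E\{d_1(\mathbf X)\mid Y\}\big],\qquad \tau_2=E\big[V_2(Y)-2\rho V_1(Y)+\rho^2\mathrm{var}\{d_1(\mathbf X)\mid Y\}\big].$$
For continuous $Y$, this is the quantity that Zhao and Zhu (2026) call $\tau_s^2$. Lemma 1 below shows that $\tau^2=\mathrm{var}(\psi)$.

Two conventions are in force. They ensure that the estimate and its target make sense.

**(C1)** $\mathrm{pr}(\mathcal E_n)\to1$. Variances of the estimates are computed given $\mathcal E_n$.

**(C2)** The law of $(\mathbf X,Y)$ is fixed, except when $Y$ has a diverging number of classes. In that case the law may change with $n$, and $T_1$ stays bounded away from zero.

**Theorem 1.** *Let $Y$ be categorical or discrete, with $H\ge2$ values of positive probability. Assume (C1) and (C2), and let $n\to\infty$.*

1. *$\widehat{\mathrm T}-\mathrm T=O_p(n^{-1/2})$. In particular, the estimate is consistent.*

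2. *Let $\mathbf X$ and $Y$ be independent. If $H$ is fixed, then $\mathrm{var}\{n(\widehat T_1-\widehat T_2)\}\to2(H-1)\sigma^2$ and*
$$n\widehat{\mathrm T}\xrightarrow{d}(H-1)\sum_j\lambda_j(N_j^2-1).$$
*The $N_j$ are independent standard normal variables. The $\lambda_j$ are positive and sum to one, and for the given $H$ they depend only on the law of $\mathbf X$.*

   *If $H\to\infty$ and $\sigma$ is bounded away from zero, as it is when the law of $\mathbf X$ is fixed, then*
$$\frac{\mathrm{var}\{(nc_n)^{1/2}(\widehat T_1-\widehat T_2)\}}{2\sigma^2}\to1,\qquad \frac{(nc_n)^{1/2}\,\widehat{\mathrm T}}{2^{1/2}\sigma/T_1}\xrightarrow{d}\mathcal N(0,1). \tag{2.7}$$
*Even without (C1), (2.7) holds conditionally on any sequence of values of $\mathcal Y$ in $\mathcal E_n$. Thus $H$ may be proportional to $n$.*

3. *If $\tau>0$ and $H=o(n\tau^2)$, then*
$$n^{1/2}(\widehat{\mathrm T}-\mathrm T)/(\tau/T_1)\xrightarrow{d}\mathcal N(0,1). \tag{2.8}$$
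*In particular, (2.8) holds if $\tau$ is bounded away from zero and $H$ is fixed or $o(n)$.*

4. *Under complete dependence, $\widehat{\mathrm T}=1$ almost surely on the event that it is defined.*

Part 3 does not use the original bound on $\max_h\mathrm{pr}(Y=h)$. The original statement divides by $\tau$ without an explicit condition on it, and Section 3 shows that some condition is necessary. In part 2, the $\lambda_j$ are the positive eigenvalues of the covariance operator of $Z$, divided by $(H-1)T_1$ and each listed $H-1$ times.

For continuous $Y$ we use Condition (A1) of Zhao and Zhu (2026). We write it out, with total variation of order $\gamma$ understood as in Hsing and Carroll (1992).

**(A1)** There are $\gamma>0$, $B_0>0$ and a real function $M$ with the following properties.

- (i) $|m(y,y')-m(y,y'')|\le|M(y')-M(y'')|$ for all $y,y',y''$.
- (ii) For each $B>0$, the supremum of $\sum_{i<n}|M(y_{i+1})-M(y_i)|$ over $-B\le y_1\le\cdots\le y_n\le B$ is $o(n^\gamma)$.
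- (iii) $M$ is nondecreasing on $(-\infty,-B_0]$ and on $[B_0,\infty)$, and $\max\{|M(y)|,|M(-y)|\}^{1/\gamma}\,\mathrm{pr}(|Y|>y)\to0$ as $y\to\infty$.

**Theorem 2.** *Let $Y$ be continuous. Assume (C1) and (C2), and let $H\to\infty$ as $n\to\infty$.*

1. *If $\mathbf X$ and $Y$ are independent, then $(nc_n)^{1/2}\widehat{\mathrm T}\xrightarrow{d}\mathcal N(0,2\sigma^2/T_1^2)$. Here $H$ may be proportional to $n$.*

2. *If $\tau>0$, $H=o(n)$, (A1) holds and $\max_hn_h=O_p(n^{1/2-\gamma})$, then (2.8) holds.*

3. *Under complete dependence and (A1), $\widehat{\mathrm T}-1=o_p(\max_hn_h/n^{1-\gamma})$.*

The original version of part 2 also assumes a Condition (A2), on the variation of order $\xi$ of two families of conditional covariances. Its Condition (A3) requires $\max_hn_h=O\{n^{\min(1/2-\gamma,\,1-\xi)}\}$, which implies our bound on the slice sizes.

## 3. Two Examples

Dependence that is not complete does not by itself justify division by $\tau$. The examples below use $\tau^2=\mathrm{var}(\psi)$.

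**Example 1.** Let $Y$ be uniform on $\{1,2\}$, and let $u_1,u_2$ be the standard basis of $\mathbb R^2$. Given $Y=h$, let $\mathbf X=\pm u_h$ with equal probabilities. Then $d(u_h,-u_h)=\pi/2$ and $d(\pm u_1,\pm u_2)=\pi/3$. Hence $T_1=7\pi/24$, $T_2=\pi/4$ and $\mathrm T=1/7$. By symmetry, $\|Z\|^2$ and $\|e\|^2$ are constant, so $\psi=0$ and $\tau=0$. The ratio in (2.8) is undefined. In this case (2.6) and Lemma 2 give $\widehat{\mathrm T}-\mathrm T=O_p(n^{-1})$.

**Example 2.** Let $Y$ be uniform on $\{1,\ldots,H\}$, where $H$ is even and of order $n^{1/2}$. Let $X=\pm1$, with $E(X\mid Y)=(-1)^Y\delta$ and $\delta=n^{-2}$. Then $Z=Xz$ for a fixed vector $z$ with $\|z\|^2=T_1=\pi/4$. It follows that
$$\mathrm T=\delta^2,\qquad \psi=2T_1\delta\{(-1)^YX-\delta\},\qquad \tau=2T_1\delta(1-\delta^2)^{1/2}>0 .$$
The law of the sample is within total variation distance $n\delta\to0$ of the law with $\delta=0$. By (2.7), $\widehat{\mathrm T}$ fluctuates on the scale $H^{1/2}/n$, so the ratio in (2.8) diverges in absolute value. Yet (C1) holds, $H=o(n)$, and every class has probability $O(n^{-1/2})$. Thus $\tau$ cannot be allowed to vanish arbitrarily fast.

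## 4. Discussion

The argument uses $d$ only through (2.1) and the boundedness of $\phi$. Under the same conditions, both theorems therefore hold for any dissimilarity of the form (2.1), with $\phi$ a bounded measurable map into a separable Hilbert space and $T_1>0$. One example is $d=1-K$ for a Gaussian kernel $K$.

The identity also shows what happens when (C1) fails for categorical $Y$. Empty classes can be ignored. Suppose $J$ classes have a single observation, and each is assigned an arbitrary value in $[0,\pi]$ in place of its undefined average. Then (2.6) holds with $Q_h=0$ for these classes and an extra term of absolute value at most $2\pi J$. Consistency persists if $J=o_p(n)$, and part 3 of Theorem 1 persists if $J=o_p(n^{1/2}\tau)$.

## Supplementary Material

We use two classical results without proof.

- *Lyapunov's theorem.* A standardized sum of independent centered variables is asymptotically standard normal if the sum of their third absolute moments, divided by the $3/2$ power of the sum of their variances, tends to zero.
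- *The central limit theorem in a separable Hilbert space* (Ledoux and Talagrand, 1991, Chapter 10). If the $a_i$ are independent, identically distributed and centered, with $E\|a_1\|^2<\infty$, then $k^{-1/2}\sum_{i\le k}a_i$ converges in distribution to a centered Gaussian vector $G$ with the same covariance operator. If this operator has eigenvalues $\kappa_j$, then $\|G\|^2$ is distributed as $\sum_j\kappa_jN_j^2$.

The letter $C$ denotes an absolute constant.

### S1. Three lemmas

The first lemma only translates the constants.

**Lemma 1.** *Let $\kappa_j$ be the positive eigenvalues of the covariance operator of $Z$. Then $T_1=\sum_j\kappa_j$, $\sigma^2=E\langle Z_1,Z_2\rangle^2=\sum_j\kappa_j^2>0$ and $\tau^2=\mathrm{var}(\psi)$.*

*Proof.* By (2.1), $d_1(\mathbf X)=(\|Z\|^2+T_1)/2$, so
$$d(\mathbf X_1,\mathbf X_2)-d_1(\mathbf X_1)-d_1(\mathbf X_2)=-\langle Z_1,Z_2\rangle-T_1.$$
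Expanding $Z$ in eigenvectors gives the formulas for $T_1$ and $\sigma^2$, and $T_1>0$ implies $\sigma>0$.

For draws from the conditional law at $y$, we have $E\{d(\mathbf X,\mathbf X')\mid\mathbf X\}=\{\|e\|^2+\widetilde d(y)\}/2$. Conditioning on $\mathbf X$ in the definitions of $V_1$ and $V_2$ gives
$$4V_2(Y)=\mathrm{var}(\|e\|^2\mid Y),\qquad 4V_1(Y)=\mathrm{cov}(\|e\|^2,\|Z\|^2\mid Y).$$
Also $4\,\mathrm{var}\{d_1(\mathbf X)\mid Y\}=\mathrm{var}(\|Z\|^2\mid Y)$. Therefore $4\tau_2=E\{\mathrm{var}(\psi\mid Y)\}$ and $\tau_1=\mathrm{var}\{E(\psi\mid Y)\}$, and these add up to $\mathrm{var}(\psi)$. ∎

**Lemma 2.** *Let $a_i$, $i\in A$, be $k\ge2$ independent centered vectors with $\|a_i\|^2\le2\pi$. The products $\langle a_i,a_j\rangle$, $i<j$, are centered and uncorrelated. Moreover, $E|Q_A(a)|^3\le C$, and hence $E\{Q_A(a)^2\}\le C$.*

*Proof.* A product of inner products has mean zero if some index occurs in it exactly once. This proves the first claim. With $S=k^{-1/2}\sum_ia_i$,
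$$Q_A(a)=\frac{k}{k-1}\Big(\|S\|^2-\frac1k\sum_{i\in A}\|a_i\|^2\Big), \tag{S.1}$$
so it suffices to bound $E\|S\|^6$. Expand $k^3E\|S\|^6$ as a sum of terms $E(\langle a_{i_1},a_{i_2}\rangle\langle a_{i_3},a_{i_4}\rangle\langle a_{i_5},a_{i_6}\rangle)$. A nonzero term has at most three distinct indices. There are at most $3^6k^3$ such terms, each bounded by $(2\pi)^3$. ∎

Given $\mathcal Y$, the groups are fixed and the $e_i$ are independent and centered. Thus $Q_1,\ldots,Q_H$ are conditionally independent and centered, and Lemma 2 applies to each of them. It applies to $Q_0$ unconditionally. Also,
$$E(L^2\mid\mathcal Y)\le8\pi\sum_hw_h^2\sum_{i\in A_h}\|\mu_i-\bar\mu_h\|^2\le16\pi D .$$
By Chebyshev's inequality, (2.4) and (2.6), we obtain $\widehat T_1/T_1\to1$ in probability and
$$n\widehat T_1(\widehat{\mathrm T}-\mathrm T)=\sum_{i=1}^n\psi_i+O_p(H^{1/2})-D+O_p(D^{1/2}). \tag{S.2}$$

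**Lemma 3.** *If $Y$ is continuous and (A1) holds, then $D=o_p(n^\gamma\max_hn_h)$.*

*Proof.* By (2.2), the symmetry of $m$ and (A1)(i),
$$\|\mu(y)-\mu(y')\|^2=\{m(y,y')-m(y,y)\}+\{m(y',y)-m(y',y')\}\le2|M(y)-M(y')|.$$
Put $W_n=\sum_{i<n}|M(Y_{(i+1)})-M(Y_{(i)})|$. The slices consist of consecutive order statistics, so
$$D=\sum_h\frac{1}{n_h-1}\sum_{\substack{i<j\\ i,j\in A_h}}\|\mu_i-\mu_j\|^2\le\sum_hn_h\max_{i,j\in A_h}|M(Y_i)-M(Y_j)|\le W_n\max_hn_h .$$

It remains to show that $W_n=o_p(n^\gamma)$. Fix $\delta\in(0,1)$, and let $b_n$ be the smallest $b\ge B_0$ with $\mathrm{pr}(|Y|>b)\le\delta/n$. With probability at least $1-\delta$, all $Y_i$ lie in $[-b_n,b_n]$. On this event, insert $\pm B_0$ and $\pm b_n$ among the ordered points. Using (ii) on $[-B_0,B_0]$ and monotonicity outside it, we get
$$W_n\le o(n^\gamma)+\{M(b_n)-M(B_0)\}+\{M(-B_0)-M(-b_n)\},$$
where the first term is nonrandom.

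If the nondecreasing sequence $b_n$ is bounded, so are the last two terms. Otherwise $b_n\to\infty$, and continuity of $Y$ gives $\mathrm{pr}(|Y|>b_n)=\delta/n$ for large $n$. Then (iii) gives $M(\pm b_n)=o(n^\gamma)$. Since $\delta$ is arbitrary, the claim follows. ∎

### S2. Proof of Theorem 1

Here $D=L=0$.

*Part 1.* Since $\psi$ is bounded and centered and $H\le n$, the right side of (S.2) is $O_p(n^{1/2})$.

*Part 2.* Condition on $\mathcal Y$. The $Z_i=e_i$ remain independent with their marginal law, so $\widehat T_1/T_1\to1$ in conditional probability as well. Equations (2.4) and (2.5) give
$$n(\widehat T_1-\widehat T_2)=\sum_{h=1}^HQ_h-Q_0. \tag{S.3}$$
Put $v_n=\sum_hw_h=n/c_n$, so that $H\le v_n\le2H$. By Lemmas 1 and 2, all terms in (S.3) are centered, and counting pairs gives
$$\mathrm{var}(Q_h)=2\sigma^2w_h,\qquad \mathrm{var}(Q_0)=\frac{2\sigma^2n}{n-1},\qquad \mathrm{cov}(Q_h,Q_0)=\frac{2\sigma^2n_h}{n-1}.$$
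Consequently,
$$\mathrm{var}\{n(\widehat T_1-\widehat T_2)\mid\mathcal Y\}=2\sigma^2\{v_n-n/(n-1)\}.$$
If $H$ is fixed, then $v_n\to H$ boundedly and almost surely. If $H\to\infty$, the right side divided by $2\sigma^2v_n$ is $1+O(1/H)$, uniformly in $\mathcal Y$. The conditional mean is zero, so both variance assertions follow by averaging over $\mathcal Y$.

Suppose $H\to\infty$. The $Q_h$ are independent with total variance $2\sigma^2v_n$. Their Lyapunov ratio is at most $CH/(2\sigma^2H)^{3/2}\to0$, while $Q_0=O_p(1)$. Since
$$(nc_n)^{1/2}\,\widehat{\mathrm T}=\Big(\sum_hQ_h-Q_0\Big)\Big/\big(v_n^{1/2}\widehat T_1\big),$$
the normal limit in (2.7) follows. The bounds are uniform over $\mathcal Y$ in $\mathcal E_n$. The limit therefore holds conditionally, and by (C1) also unconditionally.

Suppose $H$ is fixed, and let $p_h=\mathrm{pr}(Y=h)$. Almost surely, $n_h/n\to p_h>0$. The independent vectors $S_h=n_h^{-1/2}\sum_{i\in A_h}Z_i$ converge jointly in distribution to independent Gaussian vectors $G_h$ with the covariance operator of $Z$. Moreover, $n^{-1/2}\sum_iZ_i=\sum_h(n_h/n)^{1/2}S_h$. By (S.1) and the law of large numbers, (S.3) converges in distribution to
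$$\sum_{h=1}^H\|G_h\|^2-\Big\|\sum_{h=1}^Hp_h^{1/2}G_h\Big\|^2-(H-1)T_1 .$$
Rotate $(G_1,\ldots,G_H)$ by an orthogonal matrix whose last row is $(p_1^{1/2},\ldots,p_H^{1/2})$. This preserves the joint law and the sum of squared norms. The limit is thus distributed as
$$\sum_{h=1}^{H-1}(\|G_h\|^2-T_1)\overset{d}{=}\sum_{h=1}^{H-1}\sum_j\kappa_j(N_{hj}^2-1).$$
Dividing by $\widehat T_1$ gives the stated limit, with the $\lambda_j$ described after Theorem 1. The limit does not depend on $\mathcal Y$, so it also holds unconditionally.

*Part 3.* Divide (S.2) by $n^{1/2}\tau$. The remainder vanishes because $H=o(n\tau^2)$. The Lyapunov ratio of the $\psi_i$ is
$$E|\psi|^3/(n^{1/2}\tau^3)\le2\pi/(n^{1/2}\tau)\to0,$$
and (2.8) follows.

*Part 4.* Here $e_i=0$ and $\rho=0$, so the right side of (2.6) vanishes. ∎

### S3. Proof of Theorem 2

*Part 1.* The proof of (2.7) used only independence and the fact that the groups are determined by $\mathcal Y$ and have at least two members. It applies unchanged.

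*Part 2.* Lemma 3 gives $D=o_p(n^{1/2})$, and $H=o(n)$ by assumption. The right side of (S.2) is therefore $\sum_i\psi_i+o_p(n^{1/2})$. The ordinary central limit theorem gives (2.8).

*Part 3.* Here $e_i=0$ and $\rho=0$, so (2.6) reads $n\widehat T_1(\widehat{\mathrm T}-1)=-D$. Lemma 3 gives the stated rate. ∎
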